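# Asymptotically Optimal Approximation of Ellipsoids Using Polytopes with Few Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inner approximations of ellipsoid uncertainty sets in $\mathbb R^n$. A set inside an ellipsoid has ratio $r$ if it contains the concentric copy of the ellipsoid scaled by $r$. Chassein showed that the best bounded (budgeted) uncertainty set, described by $3n+1$ inequalities, has ratio about $n^{-1/4}$, and asked whether other tractable polytopes do better.

We optimize over all polytopes that can be described by $n+k$ inequalities, with equations and auxiliary variables allowed. For $1\le k\le n$, the optimal ratio lies between $k/(9n)$ and $k/n$. For $k=o(n)$, it equals $(1+o(1))\sqrt{\lfloor (k+1)^2/4\rfloor}/n$, and explicit sets reach this value.

In particular, the least number of inequalities needed to match the best bounded uncertainty set is $n+(2+o(1))n^{3/4}$. Among centrally symmetric sets, the least number lies between $2n$ and $2n+O(\sqrt n)$.

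**Keywords** Robust optimization; Ellipsoid Uncertainty Set; Extended Formulation; Approximation.

## 1 Introduction

The choice of an uncertainty set determines the form of a robust counterpart. The ellipsoids of Ben-Tal and Nemirovski [1] turn a linear constraint into a conic quadratic one. A polytope, such as the bounded uncertainty set of Bertsimas and Sim [4], keeps it linear, at the cost of one nonnegative dual variable for each inequality describing the polytope. When an ellipsoid is replaced by a polytope, the quality of the approximation must therefore be weighed against the number of inequalities.

Building on Bertsimas, Pachamanova, and Sim [3], Chassein [5, Theorems 3.1 and 5.1] solved the ratio approximation problem for bounded uncertainty sets aligned with the axes of the ellipsoid. The optimal ratio is

$$r^*=\frac{1}{\sqrt{\lfloor\sqrt n\rfloor+(\sqrt n-\lfloor\sqrt n\rfloor)^2}}=(1+o(1))\,n^{-1/4},$$

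and the optimal set is described by $3n+1$ inequalities. He asked which other tractable families of polytopes approximate equally well or better.

Better ratios are known to be possible. Ben-Tal and Nemirovski [2] reach ratio $1-\varepsilon$ with $O(n\log(1/\varepsilon))$ inequalities and prove that this order is optimal for small $\varepsilon$. Kashin's theorem [7] gives a constant ratio with projections of cubes. Both constructions use at least $2n$ inequalities. The quotient of a subspace theorem for non-symmetric bodies [9, 10], applied to a simplex, gives a ratio depending only on $\delta$ with $(1+\delta)n$ inequalities; see the discussion in [8]. In the other direction, Tikhomirov [12] proved that polytopes with $n+k\le 2n$ vertices, or by polarity facets, have ratio $O(\sqrt k/n)$, and that this is sharp. His bound does not cover general descriptions with auxiliary variables.

### 1.1 Contribution

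We consider ratio approximation over all polytopes described by $n+k$ inequalities with auxiliary variables. We determine the optimal ratio up to a factor of $9$ for every $1\le k\le n$, and up to a factor of $1+o(1)$ for $k=o(n)$. If $k\to\infty$ and $k/n\to0$, the answer is

$$(1+o(1))\,\frac{k}{2n}.$$

Thus the ratio $r^*$ can be reached with about a third of the inequalities used in [5], and we find the least possible number up to an error of $o(n^{3/4})$. Moreover, auxiliary variables improve on Tikhomirov's bound by a factor of order $\sqrt k$.

The main part is an upper bound on the ratio that holds for every description. The matching sets arise by arranging $n+k$ nonnegative variables in a table, fixing a budget for each row, and projecting out the row and column effects. For large $k$, we join several tables using the tower of variables from [2]. To our knowledge, the upper bound and the table construction are new.

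We also prove that a centrally symmetric polytope of dimension $n$ needs at least $2n$ inequalities in any description. This is a special case of a sharp bound in terms of asymmetry, which extends a theorem of Gluskin and Litvak [6] from polytopes with few vertices to arbitrary extended formulations.

### 1.2 Structure of the Paper

Section 2 fixes the notation and states the problem. Section 3 contains the main theorem for the unit ball, and Section 4 treats symmetric sets. In Section 5, we pass to arbitrary ellipsoids and write down a robust counterpart. Section 6 lists open questions. Three auxiliary lemmas are proved in the Appendix.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $B^n$ for its unit ball. The all-ones vector is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. For a linear subspace $L\subset\mathbb R^N$, we set

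$$Q(L)=(\mathbf 1+L)\cap\mathbb R^N_+.$$

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its *size* is the number of inequalities, and $\operatorname{xc}(P)$ is the least possible size. For example, a bounded uncertainty set has the formulation

$$-z_i\le x_i\le z_i,\quad z_i\le a_i\quad\forall i\in[n],\qquad \sum_{i=1}^n z_i/a_i\le\Gamma$$

of size $3n+1$. Every $n$-dimensional polytope has $\operatorname{xc}(P)\ge n+1$.

We study the problem

$$\rho(n,N)=\sup\{r:\ rB^n\subset P\subset B^n \text{ for some polytope } P \text{ with } \operatorname{xc}(P)\le N\}.\tag{AP-R($N$)}$$

For an integer $k\ge1$, we define

$$\kappa(k)=\sqrt{\lfloor (k+1)^2/4\rfloor}.$$

This is the maximum of $\sqrt{q_1q_2}$ over positive integers with $q_1+q_2=k+1$. It satisfies $k/2\le\kappa(k)\le (k+1)/2$.

## 3 Ratio Approximation

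The following theorem is our main result.

**Theorem 3.1.** *Let $1\le k\le n$ and $\kappa=\kappa(k)$.*

1. *We have*
$$\rho(n,n+k)\le\frac{\kappa}{n}\left(1+\frac{k-1}{2n}\right)\le\frac kn .$$
2. *If $k^2\le 4n$, then*
$$\rho(n,n+k)\ge\frac{\kappa}{n+k^2-1}.$$
3. *There is an absolute constant $c$ such that*
$$\rho(n,n+k)\ge\max\left\{\frac{k}{9n},\ \frac{\kappa}{n}\Big(1-c\,(k/n)^{2/5}\Big)\right\}.$$

*In particular, $\rho(n,n+k)=(1+o(1))\,\kappa(k)/n$ whenever $k/n\to0$.*

*Proof.* Throughout, $N=n+k$.

**Part 1.** Let $r>0$ and $rB^n\subset P\subset B^n$ with $\operatorname{xc}(P)\le N$. Take the subspaces $K,L,L'$ and the maps $X,Y$ from Lemma A.1. Their codimensions

$$q_1=N-\dim L,\qquad q_2=N-\dim L'=\dim L-n+1$$

are positive integers with $q_1+q_2=k+1$. By statements (a) and (d) of that lemma,

$$\|Xf\|\le1\quad\forall f\in Q(L),\qquad\qquad \|Yg\|\le N/r\quad\forall g\in Q(L').\tag{1}$$

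Let $H=L\cap K^\perp$. The map $X$ is a bijection from $H$ to $\mathbb R^n$. Since $\mathbf 1\notin L$, the expression $\langle\Pi h,\Pi h'\rangle$ is an inner product on $H$. The singular value decomposition with respect to this inner product gives vectors $h_1,\dots,h_n\in H$, numbers $\sigma_j>0$, and an orthonormal basis $e_1,\dots,e_n$ of $\mathbb R^n$ such that

$$Xh_j=\sigma_je_j\quad\text{and}\quad g_j:=\Pi h_j\ \ (j\in[n])\text{ are orthonormal}.$$

Both $h_j$ and $\mathbf 1$ are orthogonal to $K$, so $g_j\in L'$. Lemma A.1(c) yields

$$\sigma_j\langle e_j,Yg_j\rangle=\langle Xh_j,Yg_j\rangle=\langle h_j,\Pi h_j\rangle=1.$$

We now apply Lemma A.2 twice, first to $L,X,(h_j)$ and then to $L',Y,(g_j)$. Together with (1), this gives

$$\sum_{j=1}^n\sigma_j\le\sqrt{\frac{q_1(N-q_1)}{N}},\qquad\qquad \sum_{j=1}^n\frac1{\sigma_j}\le\frac Nr\sqrt{\frac{q_2(N-q_2)}{N}}.$$

The product of the left-hand sides is at least $n^2$ by the Cauchy–Schwarz inequality. Since $(N-q_1)+(N-q_2)=2n+k-1$, we obtain

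$$rn^2\le\sqrt{q_1q_2}\,\sqrt{(N-q_1)(N-q_2)}\le\kappa\left(n+\frac{k-1}{2}\right).$$

This is the first inequality. The second follows from $\kappa\le(k+1)/2$ and $k+1\le2n$.

**Part 2.** Choose positive integers with $q_1+q_2=k+1$ and $q_1q_2=\kappa^2$. The assumption implies $q_1q_2\le (k-1)^2/4+k\le N$. Hence we can distribute $[N]$ over the cells of a table with $q_1$ rows and $q_2$ columns so that every cell receives between $1$ and $t=\lceil N/\kappa^2\rceil$ indices.

Let $\mu_i$ be the probability of obtaining $i$ when we draw a cell uniformly and then an index of that cell uniformly. Then $\mu_i\ge1/(q_1q_2t)$, and the row and column of the drawn index are independent and uniform. We equip $\mathbb R^N$ with the inner product $\langle f,g\rangle_\mu=\sum_i\mu_if_ig_i$.

Let $W_1$ consist of the vectors that are constant on each row, and $W_2$ of those that are constant on each column. Since $W_1\cap W_2=\mathbb R\mathbf 1$, the orthogonal complement $H$ of $W_1+W_2$ has dimension $N-q_1-q_2+1=n$. We define the *table uncertainty set* $P$ as the orthogonal projection onto $H$ of

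$$Q=\Big\{f\in\mathbb R^N_+:\ \sum_{i\in R}\mu_if_i=\frac1{q_1}\ \text{ for every row } R\Big\}.\tag{2}$$

This is a formulation of size $N$.

We first bound the circumradius. Every $f\in Q$ satisfies

$$\|f\|_\mu^2\le q_1q_2t\sum_R\sum_{i\in R}(\mu_if_i)^2\le q_1q_2t\sum_R\Big(\sum_{i\in R}\mu_if_i\Big)^2=q_2t.\tag{3}$$

Further, $\langle f,\mathbf 1\rangle_\mu=1$, and $\mathbf 1$ is a unit vector orthogonal to $H$. Thus $P$ lies in the ball of radius $\sqrt{q_2t-1}$ around the origin.

Next, we bound the support function of $P$ from below. Given $y\in H$, let $w\in W_1$ be the vector whose entries in each row equal the maximum of $y$ in that row. Then

$$s:=\max_{x\in P}\langle x,y\rangle_\mu=\max_{f\in Q}\langle f,y\rangle_\mu=\langle w,\mathbf 1\rangle_\mu.$$

The vector $g=w-y$ is nonnegative. Since rows and columns are independent and $y$ is orthogonal to $W_2$, we have $\sum_{i\in S}\mu_ig_i=s/q_2$ for every column $S$. Hence $s\ge0$, and the computation (3) for columns gives $\|g\|_\mu^2\le q_1ts^2$. The projection of $g$ onto $H$ is $-y$, and $\langle g,\mathbf 1\rangle_\mu=s$. Therefore

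$$\|y\|_\mu^2\le(q_1t-1)s^2.$$

It follows that $P$ contains the ball of radius $1/\sqrt{q_1t-1}$ around the origin of $H$.

We identify $H$ isometrically with $\mathbb R^n$ and scale $P$ into $B^n$. Using $q_1+q_2\ge2\kappa$ and $t\le(N+\kappa^2-1)/\kappa^2$, we see that its ratio is at least

$$\frac1{\sqrt{(q_1t-1)(q_2t-1)}}\ge\frac1{\kappa t-1}\ge\frac{\kappa}{N+\kappa^2-1-\kappa}\ge\frac{\kappa}{n+k^2-1}.$$

The last step uses $\kappa\ge1$ and $k+(k+1)^2/4-2\le k^2-1$.

**Part 3.** Split the $n$ coordinates as evenly as possible into $b=\lceil k/3\rceil$ blocks. Their dimensions satisfy $n_j\le\lceil n/b\rceil\le4n/k$. In each block, take a regular simplex, which has size $n_j+1$ and ratio $1/n_j$. Lemma A.3 with $\ell=1$ gives a polytope of size at most $n+3b-2\le n+k$ and ratio at least $0.49\,k/(4n)\ge k/(9n)$.

For the second bound, set $\gamma=k/n$. By increasing $c$, we may assume that $\gamma$ is smaller than any given absolute constant. If $k\le\gamma^{-3/5}$, then $k^2=k\gamma n\le\gamma^{2/5}n$, and Part 2 proves the claim.

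Otherwise, put

$$b=\lceil k\gamma^{3/5}\rceil,\qquad \ell=\lceil\gamma^{-1/5}\rceil,\qquad k_0=\lfloor k/b\rfloor-2\ell.$$

Then $\tfrac12\gamma^{-3/5}\le k/b\le\gamma^{-3/5}$. Consequently,

$$k_0=\frac kb\big(1-O(\gamma^{2/5})\big)\ge1,\qquad k_0^2\le\frac kb\cdot\gamma\,\frac nb\le\gamma^{2/5}\,\frac nb.$$

Split the coordinates into $b$ blocks of dimensions $n_j\in\{\lfloor n/b\rfloor,\lceil n/b\rceil\}$. Part 2 provides, for each block, a polytope of size $n_j+k_0$ and ratio at least

$$\frac{k_0/2}{n/b+k_0^2}=\frac{k}{2n}\big(1-O(\gamma^{2/5})\big).$$

Lemma A.3 combines them into a polytope of size at most $n+bk_0+2\ell(b-1)\le n+k$. The ratio decreases by a factor of at most $1+O(\ell^{-2})=1+O(\gamma^{2/5})$. Finally, $\kappa\le\frac k2(1+\gamma^{3/5})$ because $k>\gamma^{-3/5}$. This proves the claim. □

For $k=1$, Parts 1 and 2 agree and give the ratio $1/n$ of the regular simplex. The theorem can also be read as the cost of a prescribed ratio.

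**Corollary 3.2.** *Suppose that $r=r(n)$ satisfies $r\to0$ and $rn\to\infty$. The least value of $\operatorname{xc}(P)$ over all polytopes with $rB^n\subset P\subset B^n$ is*

$$n+(2+o(1))\,rn.$$

*For the ratio $r^*$ of the best bounded uncertainty set, this is $n+(2+o(1))\,n^{3/4}$.*

*Proof.* Fix $0<\varepsilon<1$ and let $k_\pm=\lfloor(2\pm\varepsilon)rn\rfloor$. Then $k_\pm\to\infty$ and $k_\pm/n\to0$. Theorem 3.1 gives $\rho(n,n+k_\pm)=(1\pm\varepsilon/2+o(1))\,r$. Hence, for large $n$, size $n+k_+$ suffices and size $n+k_-$ does not. □

## 4 Symmetric Uncertainty Sets

Bounded uncertainty sets are centrally symmetric, and so are all their affine images. We show that no symmetric set can match the sizes in Corollary 3.2. For polytopes with $n+k$ vertices, the bound $s\le k/n$ below is due to Gluskin and Litvak [6].

**Theorem 4.1.** *Let $P\subset\mathbb R^n$ be a polytope with the origin in its interior, and suppose that $-sP\subset P$ for some $s>0$. Then*

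$$\operatorname{xc}(P)\ge(1+s)\,n.$$

*In particular, every centrally symmetric $n$-dimensional polytope has $\operatorname{xc}(P)\ge2n$.*

*Proof.* Write $N=\operatorname{xc}(P)=n+k$, apply Lemma A.1, and let $m=\dim L$. The polytope

$$\Lambda=\{\lambda\in\mathbb R^N_+:\ \lambda\in L+\mathbb R\mathbf 1,\ \ \lambda\in K^\perp,\ \ \langle\lambda,\mathbf 1\rangle=N\}\subset Q(L')$$

contains $\mathbf 1$. Apart from nonnegativity, it is defined by $(N-m-1)+(m-n)+1=k$ equations. Each of its vertices therefore has at most $k$ positive entries.

Every $\lambda\in\Lambda$ has a unique representation $\lambda=\alpha\mathbf 1+h$ with $h\in L$, and $\alpha$ depends linearly on $\lambda$. Choose a vertex $\lambda$ that minimizes $\alpha$. Comparison with $\mathbf 1$ shows that $\alpha\le1$. Also $\alpha>0$, since otherwise $h$ would be a nonzero nonnegative vector in $L$. Thus $f=\lambda/\alpha\in Q(L)$, and

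$$\langle f,\lambda\rangle\ge\|\lambda\|^2\ge N^2/k.$$

Lemma A.1(d) gives $\langle Xf,Y\lambda\rangle\ge N^2/k-N=Nn/k$. Since $-sXf\in P$, the same statement yields

$$0\le N-s\langle Xf,Y\lambda\rangle\le N-sNn/k.$$

Hence $k\ge sn$. □

The bound is attained by a product of $k$ regular simplices of dimension $d$ centered at the origin, for which $n=kd$ and $s=1/d$.

**Corollary 4.2.** *The least value of $\operatorname{xc}(P)$ over centrally symmetric polytopes with $r^*B^n\subset P\subset B^n$ lies between $2n$ and $2n+O(\sqrt n)$.*

*Proof.* The lower bound is Theorem 4.1. For large $n$, let $d=\lfloor(0.49/r^*)^2\rfloor=\Theta(\sqrt n)$, and split the coordinates into $b=\lceil n/d\rceil$ blocks of dimensions $n_j\le d$. A cube in block $j$ has size $2n_j$ and ratio at least $1/\sqrt d$. Lemma A.3 with $\ell=1$ gives a symmetric polytope of size at most $2n+2(b-1)$ and ratio at least $0.49/\sqrt d\ge r^*$. □

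## 5 General Ellipsoids

Let $M$ be positive definite and $\mathcal E(a^0,M)=\{x:(x-a^0)^TM(x-a^0)\le1\}$. Scaled copies of this ellipsoid are taken with respect to its center $a^0$.

**Theorem 5.1.** *The supremum of the ratios of inner approximations of $\mathcal E(a^0,M)$ with $\operatorname{xc}(P)\le N$ equals $\rho(n,N)$. Theorem 3.1 and Corollaries 3.2 and 4.2 hold for $\mathcal E(a^0,M)$ in place of $B^n$.*

*Proof.* The affine bijection $x\mapsto a^0+M^{-1/2}x$ maps $B^n$ onto $\mathcal E(a^0,M)$. It preserves concentric scaled copies, central symmetry, and the size of formulations. □

The robust counterpart of a table uncertainty set is simple. Let $T\in\mathbb R^{n\times(n+k)}$ be the matrix that maps the polytope $Q$ in (2) onto the scaled table set in $B^n$. A linear function is maximized over $Q$ by spending each row budget on a single index. Hence $a^Tx\le\beta$ holds for all $a\in a^0+M^{-1/2}T(Q)$ if and only if there is $z\in\mathbb R^{q_1}$ with

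$$(a^0)^Tx+\frac1{q_1}\sum_Rz_R\le\beta,\qquad (T^TM^{-1/2}x)_i\le\mu_iz_R\quad\text{for all rows }R\text{ and all }i\in R.$$

## 6 Conclusions

With $n+k$ inequalities and $1\le k\le n$, the best ratio for approximating an ellipsoid has order $k/n$, and we determined its leading constant for $k=o(n)$. The ratio of the best bounded uncertainty set requires $n+(2+o(1))n^{3/4}$ inequalities in general and $(2+o(1))n$ inequalities under central symmetry.

Several questions remain open. We have not found the exact optimum for a given pair $(n,k)$ with $k\ge2$, nor the leading constant when $k$ is proportional to $n$. For symmetric sets of size $2n+k$ with $1\le k\le n$, the construction of Corollary 4.2 gives a ratio of order $\sqrt{k/n}$, and we do not know whether this is optimal. Finally, our results count inequalities only. The effect of the new sets on running times has not been tested.

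## A Appendix

The first lemma is a version of the duality between formulations of a polytope and of its polar [13]. A similar normalization of slacks appears in [8]. We normalize at the analytic center [11] of a fiber, so that both formulations contain the point $\mathbf 1$.

**Lemma A.1.** *Let $P\subset\mathbb R^n$ be a polytope with the origin in its interior and $\operatorname{xc}(P)\le N$. There are subspaces $K\subset L\subset\mathbb R^N$ and linear maps $X,Y:\mathbb R^N\to\mathbb R^n$ with the following properties, where $L'=K^\perp\cap\mathbf 1^\perp$.*

- *(a) $L\cap\mathbb R^N_+=\{0\}$, $X\mathbf 1=0$, and $X(Q(L))=P$.*
- *(b) $X(L)=\mathbb R^n$, and $K=L\cap\ker X$ is orthogonal to $\mathbf 1$.*
- *(c) $\langle h,g\rangle=\langle Xh,Yg\rangle$ for all $h\in L$ and $g\in K^\perp$.*
- *(d) $\langle f,g\rangle=N+\langle Xf,Yg\rangle$ for all $f\in Q(L)$ and $g\in Q(L')$. In particular, $N+\langle x,Yg\rangle\ge0$ for all $x\in P$ and $g\in Q(L')$.*

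*Proof.* Write $P=\varphi(Z)$, where $\varphi$ is affine and $Z$ is a polyhedron with at most $N$ inequalities. Since $P$ is bounded, $\varphi$ is constant along every recession direction of $Z$.

If such a direction strictly increases the slack of an inequality, we delete that inequality. The image does not change, because any point satisfying the remaining constraints can be moved along this direction into $Z$. After finitely many deletions, the recession cone is a linear space. Intersecting with its orthogonal complement makes $Z$ bounded and preserves the image.

We identify the affine hull of $Z$ with $\mathbb R^m$ and drop the inequalities whose slack is constant. We then repeat inequalities until there are exactly $N$.

The map $\varphi$ sends the interior of $Z$ onto the interior of $P$. Hence the fiber $Z\cap\varphi^{-1}(0)$ contains a point with all slacks positive. Choose the point of this fiber that maximizes the sum of the logarithms of the slacks. Move the origin there and scale all its slacks to $1$. Then $\varphi$ is linear and surjective, and $Z=\{u:\mathbf 1+Cu\ge0\}$ for some $C\in\mathbb R^{N\times m}$. The optimality condition reads

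$$\langle\mathbf 1,Cu\rangle=0\qquad\forall u\in\ker\varphi.$$

Since $Z$ is bounded, $Cu\ge0$ implies $u=0$. Thus $C$ is injective and its image $L$ meets $\mathbb R^N_+$ only in $0$. In particular, $\mathbf 1\notin L$. We can therefore choose a linear map $X$ with $X(\alpha\mathbf 1+Cu)=\varphi(u)$ for all $\alpha$ and $u$. With $K=C(\ker\varphi)$, this proves (a) and (b).

For $g\in K^\perp$, the functional $h\mapsto\langle h,g\rangle$ on $L$ vanishes on $L\cap\ker X$. It thus equals $\langle Xh,Yg\rangle$ for a unique vector $Yg$, which depends linearly on $g$. Extending $Y$ linearly to $\mathbb R^N$ gives (c).

Finally, every $g\in Q(L')$ lies in $K^\perp$ and satisfies $\langle\mathbf 1,g\rangle=N$. Applying (c) to $h=f-\mathbf 1$ gives the identity in (d). The inequality follows from $f,g\ge0$ and (a). □

The next lemma rests on two classical consequences of the divergence theorem.

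**Lemma A.2.** *Let $L\subset\mathbb R^N$ be a subspace of dimension $m\ge1$ with $L\cap\mathbb R^N_+=\{0\}$, and let $X:\mathbb R^N\to\mathbb R^n$ be linear. Let $h_1,\dots,h_n\in L$ be such that $\Pi h_1,\dots,\Pi h_n$ are orthonormal, and let $e_1,\dots,e_n$ be an orthonormal basis of $\mathbb R^n$. Then*

$$\sum_{j=1}^n\langle Xh_j,e_j\rangle\le\sqrt{\frac{m(N-m)}{N}}\ \max_{f\in Q(L)}\|Xf\|.$$

*Proof.* Choose $v_1,\dots,v_N\in\mathbb R^m$ such that $Cu=(-\langle v_i,u\rangle)_{i\in[N]}$ defines an isomorphism from $\mathbb R^m$ to $L$. The polytope $V=\operatorname{conv}\{v_1,\dots,v_N\}$ has the origin in its interior. Otherwise, some $u\ne0$ would satisfy $Cu\ge0$.

Triangulate the boundary of $V$ without new vertices. Each $(m-1)$-simplex $\tau$ of the triangulation has vertex set $\{v_i:i\in J\}$ for some $J\subset[N]$ with $|J|=m$. It lies in a supporting hyperplane $\{x:\langle u,x\rangle=1\}$ of $V$, so that $f=\mathbf 1+Cu\in Q(L)$.

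We draw $\tau$ at random with probability

$$\frac{\operatorname{vol}(\operatorname{conv}(\{0\}\cup\tau))}{\operatorname{vol}(V)}=\frac{\operatorname{vol}_{m-1}(\tau)}{m\,\|u\|\operatorname{vol}(V)}.$$

This makes $J$, $u$, and $f$ random. For the outer unit normal $\nu$ and any $w\in\mathbb R^m$, the divergence theorem gives

$$\int_{\partial V}\nu=0,\qquad\qquad\int_{\partial V}\langle x,w\rangle\,\nu=\operatorname{vol}(V)\,w.$$

On $\tau$ we have $\nu=u/\|u\|$, and the centroid of $\tau$ is $\frac1m\sum_{i\in J}v_i$. The two identities therefore become

$$\mathbb E\,u=0,\qquad\qquad\mathbb E\Big[u\sum_{i\in J}\langle v_i,w\rangle\Big]=w.$$

Let $\chi\in\{0,1\}^N$ be the indicator vector of $J$. Applying $C$ to both identities, with $h=Cw$, we find

$$\mathbb E(f-\mathbf 1)=0,\qquad\qquad-\mathbb E\big[\langle\chi,h\rangle(f-\mathbf 1)\big]=h\quad\forall h\in L.$$

Set $y=\mathbb E\chi-\chi$. Since $\mathbb Ey=0$, it follows that

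$$\mathbb E\big[\langle y,h\rangle f\big]=h\qquad\forall h\in L.$$

Because $|J|=m$ for every outcome, $y$ is orthogonal to $\mathbf 1$. With $p_i=\mathbb E\chi_i$, we have $\sum_ip_i=m$ and hence

$$\mathbb E\|y\|^2=\sum_{i=1}^Np_i(1-p_i)\le m-\frac{m^2}{N}.$$

The Cauchy–Schwarz and Bessel inequalities now give

$$\sum_{j=1}^n\langle Xh_j,e_j\rangle=\mathbb E\sum_{j=1}^n\langle y,\Pi h_j\rangle\langle Xf,e_j\rangle\le\mathbb E\big[\|y\|\,\|Xf\|\big]\le\sqrt{\frac{m(N-m)}{N}}\ \max_{f\in Q(L)}\|Xf\|.\qquad\square$$

The last lemma is the tower of variables of Ben-Tal and Nemirovski [2], with ordinary polygons at its nodes. We include the proof to obtain explicit constants.

**Lemma A.3.** *Let $n=n_1+\dots+n_b$ and $r>0$. For $j\in[b]$, let $P_j$ be a polytope with $rB^{n_j}\subset P_j\subset B^{n_j}$ and $\operatorname{xc}(P_j)\le N_j$. For every integer $\ell\ge1$, there is a polytope $P$ with*

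$$\Big(1-\frac{0.51}{\ell^2}\Big)rB^n\subset P\subset B^n,\qquad \operatorname{xc}(P)\le\sum_{j=1}^bN_j+2\ell(b-1).$$

*If $P_j=-P_j$ for all $j$, then $P=-P$.*

*Proof.* Take $L_j$ and $X_j$ from Lemma A.1 for $P_j$. The system

$$x_j=X_jh_j,\qquad h_j\in L_j,\qquad t_j\mathbf 1+h_j\ge0$$

has $N_j$ inequalities. If $t_j\le0$, it forces $h_j\ge0$, and hence $h_j=0$ and $t_j=0$. It thus expresses exactly the conditions $t_j\ge0$ and $x_j\in t_jP_j$.

We merge $t_1,\dots,t_b$ in rounds $i=1,2,\dots$. In round $i$, we pair the current variables and carry over at most one unpaired variable. Each pair $(\alpha,\beta)$ is replaced by a new variable $\omega$ subject to

$$\alpha\cos((2p-1)\theta_i)+\beta\sin((2p-1)\theta_i)\le\omega\cos\theta_i\quad\forall p\in[i\ell],\qquad\text{where }\theta_i=\frac{\pi}{4i\ell}.$$

For $\alpha,\beta\ge0$, these inequalities imply $\omega\ge\sqrt{\alpha^2+\beta^2}$. They are satisfied whenever $\omega\ge\sqrt{\alpha^2+\beta^2}/\cos\theta_i$. We set the last remaining variable to $1$ and let $P$ be the set of feasible vectors $x=(x_1,\dots,x_b)$. If all $P_j$ are symmetric about the origin, so is $P$.

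Every $x\in P$ satisfies $\|x\|^2\le\sum_jt_j^2\le1$. Conversely, suppose that $\|x\|\le r\prod_{i\ge1}\cos\theta_i$. Choose $t_j=\|x_j\|/r$, and choose $\omega=\sqrt{\alpha^2+\beta^2}/\cos\theta_i$ for each pair of round $i$. The last variable is then at most $1$, and raising it to $1$ preserves feasibility. So $x\in P$. Moreover,

$$\prod_{i\ge1}\cos\theta_i\ge1-\sum_{i\ge1}\frac{\theta_i^2}{2}=1-\frac{\pi^4}{192\,\ell^2}\ge1-\frac{0.51}{\ell^2}.$$

After round $i$, there are $b_i=\lceil b/2^i\rceil$ variables, and $b_i-1\le(b-1)/2^i$. The number of added inequalities is therefore

$$\ell\sum_{i\ge1}i\,(b_{i-1}-b_i)=\ell\sum_{i\ge0}(b_i-1)\le2\ell(b-1).\qquad\square$$
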